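# Early-Stopped Langevin Monte Carlo Beyond Gaussian Likelihoods: Sharper Bounds in Half the Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Langevin dynamics that is run on a likelihood alone, and stopped early, approximates the posterior under a $\mathrm{Normal}(0,I_p/\lambda)$ prior. For Gaussian linear regression, Sahoo, Ali and Dobriban bounded the expected squared 2-Wasserstein error at time $1/\lambda$ by a sum over the eigenvalues of the Gram matrix. We strengthen their theorem in three steps. First, stopping at time $1/(2\lambda)$ lowers every term of their bound and removes its dependence on the ambient dimension. Second, we prove a spectral bound for non-Gaussian likelihoods whose Hessian is comparable to a fixed, arbitrarily ill-conditioned matrix. This bound is an equality in the Gaussian case. Third, for log-concave likelihoods, we bound the error by $5/\lambda$ times an effective dimension, with no global smoothness or strong convexity assumption. We also give discrete time and Kullback-Leibler versions, and examples that limit further improvement.

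## 1 Introduction

Suppose that parameters $\beta(\lambda)\in\mathbb R^p$ and data $y$ are generated by

$$\beta(\lambda)\sim \mathrm{Normal}(0,I_p/\lambda),\qquad y\mid\beta(\lambda)\ \text{ has density }\ \exp\big(-F_y(\beta(\lambda))\big).\tag{1}$$

The posterior $\pi_y$ has density proportional to $\exp(-F_y(\beta)-\lambda\|\beta\|^2/2)$, where $\|\cdot\|$ is the Euclidean norm. Langevin Monte Carlo usually samples from $\pi_y$ by taking noisy gradient steps on this potential until the chain has mixed.

### 1.1 Implicit regularization, and our question

In optimization, a ridge penalty can often be replaced by a limit on the number of gradient steps. Sahoo, Ali and Dobriban (henceforth Sahoo et al.) proposed the same replacement for sampling. They drop the prior and run

$$\beta^{(k)}=\beta^{(k-1)}-\tau\nabla F_y(\beta^{(k-1)})+\sqrt{2\tau}\,z^{(k)},\qquad\beta^{(0)}=0,\tag{2}$$

with independent standard normal vectors $z^{(k)}$, for a number of steps determined by $\lambda$. The continuous-time version is

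$$d\beta_t=-\nabla F_y(\beta_t)\,dt+\sqrt2\,dW_t,\qquad\beta_0=0,\tag{3}$$

where $W$ is a standard Brownian motion independent of $(\beta(\lambda),y)$. We measure its error by

$$\mathrm{Err}(t)=\mathbb E_y\big[W_2^2\big(\mathrm{Law}(\beta_t\mid y),\,\pi_y\big)\big].$$

Their main theorem controls $\mathrm{Err}(1/\lambda)$ one eigenvalue at a time, using closed forms that are available only for quadratic $F_y$. We ask whether $1/\lambda$ is the right time to stop, and how much of the theorem survives for other likelihoods.

## 2 A look at the results

Take first the linear model $y\mid\beta(\lambda)\sim\mathrm{Normal}(X\beta(\lambda),I_n)$, and let $s_1,\dots,s_p$ be the eigenvalues of $S=X^\top X$. Equation (29) of Sahoo et al. states that $\mathrm{Err}(t)=\mathcal G_t(S)$, where

$$\mathcal G_t(S)=\sum_{i=1}^p\left[\left(\sqrt{\frac{1-e^{-2ts_i}}{s_i}}-\frac1{\sqrt{s_i+\lambda}}\right)^2+\frac{s_i+\lambda}{\lambda s_i}\left(\frac{\lambda}{s_i+\lambda}-e^{-ts_i}\right)^2\right].\tag{4}$$

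Here and below, expressions at $s_i=0$ are defined by continuity, and $a\wedge b=\min\{a,b\}$. Their Theorem 1 is the bound

$$\mathrm{Err}(1/\lambda)\le\sum_{i=1}^p\frac{(0.2379\,s_i)\wedge(1.026\,\lambda)}{s_i(s_i+\lambda)}.\tag{5}$$

Consider a direction about which the data say nothing. There the posterior has variance $1/\lambda$, while $\beta_t$ has variance $2t$. Each such direction therefore adds $(\sqrt{2t}-\lambda^{-1/2})^2$ to the error. A bound free of the ambient dimension is possible at only one time,

$$t^*=\frac1{2\lambda}.$$

We show that such bounds do hold at $t^*$, well beyond the Gaussian model.

### 2.1 Overview of contributions

- For linear regression, Theorem 1 improves (5) term by term. The error falls from order $\sum_i\lambda/(s_i+\lambda)^2$ to order $\sum_i\lambda s_i/(s_i+\lambda)^3$.

- Our main result, Theorem 2, covers likelihoods with $(1-\delta)S\preceq\nabla^2F_y\preceq(1+\delta)S$, for any $\delta<1$ and any $S\succeq0$. It does not depend on the condition number of $S$. At $\delta=0$ it reduces to the exact error (4), from which (5) and Theorem 1 are derived.

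- For log-concave likelihoods, including logistic and Poisson regression, Theorem 3 gives $\mathrm{Err}(t^*)\le5d_\lambda/\lambda$, where $d_\lambda$ is an effective dimension. For smooth likelihoods, the iteration (2) satisfies the same bound with no discretization term.

- Proposition 1 shows that (5) itself fails for every $\delta>0$, even with larger constants. Some loss relative to the Gaussian case is thus unavoidable.

### 2.2 Outline

Section 3 discusses earlier work. Section 4 treats linear regression, and Section 5 treats general likelihoods. Section 6 lists open questions. All proofs are in the appendix.

## 3 Related work

The closest work is that of Sahoo et al., to whom the problem and formula (4) are due. Their appendix introduces stopping times $c/\lambda$, but evaluates only $c=1$. For non-Gaussian likelihoods they give Kullback-Leibler bounds that are proportional to $p$ and involve global smoothness and convexity constants, rather than a spectrum.

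In optimization, Suggala et al. (2018) and Ali et al. (2019) compare the gradient and ridge paths for strongly convex and quadratic losses, respectively. Wu et al. (2025) and Paik et al. (2025) treat smooth convex losses. These results concern point estimates. Dimension-free guarantees for Langevin algorithms that use the prior explicitly appear in Freund et al. (2022) and Chen et al. (2026).

Our proofs use several known ideas. Theorem 2 rests on maximal regularity with power weights in time (Prüss and Simonett, 2004; Auscher and Axelsson, 2011), combined with a perturbation argument in the style of Meyers (1963). We need an explicit constant, so we prove the required inequality directly. Theorem 3 uses the martingale embedding of Bass (1983), built here from the contraction of Caffarelli (2000). Eldan et al. (2020) also use martingale embeddings to bound Wasserstein distances. The Kullback-Leibler bound uses the gradient flow theory of Jordan et al. (1998) and Ambrosio et al. (2008).

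## 4 Bayesian linear regression

We write $\asymp$ for equality up to universal positive constant factors.

**Theorem 1** (Bound on expected $W_2^2$, Gaussian likelihood)**.** *In the linear model, for any design $X$, the dynamics (3) at time $t^*=1/(2\lambda)$ satisfies*

$$\mathrm{Err}(t^*)=\mathcal G_{t^*}(S)\le\sum_{i=1}^p\frac{(0.3\,s_i^2/\lambda)\wedge(0.15\,s_i)\wedge(1.02\,\lambda)}{s_i(s_i+\lambda)}.$$

*Moreover,*

$$\mathcal G_{t^*}(S)\asymp\sum_{i=1}^p\frac{\lambda s_i}{(s_i+\lambda)^3},\qquad \mathcal G_{1/\lambda}(S)\asymp\sum_{i=1}^p\frac{\lambda}{(s_i+\lambda)^2}.$$

Two points deserve comment.

- Both constants in (5) decrease, and the running time is halved. The larger gain comes from the new first branch of the minimum, which makes the contribution of a direction vanish as $s_i\to0$.

- The gain is in the true error, and it is unbounded. For example, let $\lambda=1$, $s_i=n/i^2$ and $2\sqrt n\le p\le n$. The error has order $p$ at time $1/\lambda$, and order $\sqrt n$ at time $t^*$.

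## 5 Sampling from a generic posterior

### 5.1 Likelihood with comparable curvature

**Assumption A1** (Comparable curvature)**.** There are a fixed matrix $S\succeq0$ and a number $\delta\in[0,1)$ such that, for every $y$, the gradient $\nabla F_y$ is Lipschitz and

$$(1-\delta)S\preceq\nabla^2F_y\preceq(1+\delta)S\quad\text{almost everywhere.}$$

Write $\kappa=(1+\delta)/(1-\delta)$. The assumption holds whenever $F_y(\beta)=\sum_j\ell(x_j^\top\beta;y_j)$ and $\ell''$ takes values in an interval $[c,\kappa c]$ with $c>0$. Then $S$ is a multiple of $X^\top X$. The ratio $\kappa$ depends only on the loss, so the design may be singular or arbitrarily ill-conditioned.

With $s_i$ the eigenvalues of $S$, define

$$\mathcal R_\alpha(S)=\frac1\lambda\sum_{i=1}^p\left[\frac{s_i}\lambda\wedge\Big(\frac\lambda{s_i}\Big)^\alpha\right],\qquad\delta_\alpha=\frac{2\sqrt{1-\alpha}}{2-\alpha}.$$

**Theorem 2** (Bound on expected $W_2^2$, comparable curvature)**.** *Under the model (1) and Assumption A1, let*

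$$0\le\alpha<\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2},$$

*or equivalently, let $\alpha\in[0,1)$ satisfy $\delta<\delta_\alpha$. Then, for every $t\in[1/(2\lambda),1/\lambda]$,*

$$\mathrm{Err}(t)\le\frac1{1-\delta}\left(\sqrt{\mathcal G_t(S)}+\frac{8\delta}{\delta_\alpha-\delta}\sqrt{\mathcal R_\alpha(S)}\right)^2.$$

We note three features of the result.

- For linear regression, $\delta=0$ and the bound is an equality. For fixed $\alpha$ and $S$, the bound tends to the Gaussian error as $\delta\to0$.

- Theorem 1 gives $\mathcal G_{t^*}(S)\le1.02\,\mathcal R_\alpha(S)$. Hence $\mathrm{Err}(t^*)\le C\,\mathcal R_\alpha(S)$, with $C$ depending only on $\delta$ and $\alpha$. Eigenvalues far from $\lambda$, on either side, contribute little. For $\kappa=4$, any $\alpha<8/9$ is allowed.

- Suppose that $r$ eigenvalues equal $s\gg\lambda$ and the rest vanish. The error at $t^*$ is then $O(r\lambda^{-1}(\lambda/s)^\alpha)$. For $\alpha>0$, this tends to zero as $s\to\infty$, uniformly in $p$.

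### 5.2 A general log-concave likelihood

**Assumption A2** (Log-concavity)**.** For every $y$, the gradient $\nabla F_y$ is locally Lipschitz and $F_y-m\|\cdot\|^2/2$ is convex. Here $m\ge0$ is fixed, and $m=0$ is allowed.

Define the effective dimension and the averaged Fisher information by

$$d_\lambda=p-\lambda\,\mathbb E_y\big[\operatorname{tr}\mathrm{Cov}(\pi_y)\big],\qquad J=\mathbb E\big[\nabla F_y(\beta(\lambda))\,\nabla F_y(\beta(\lambda))^\top\big].$$

**Theorem 3** (Bound on expected $W_2^2$, log-concave likelihood)**.** *Under the model (1) and Assumption A2,*

$$\mathrm{Err}(t^*)\le\frac{5\,d_\lambda}{\lambda}\wedge\frac{20\,\lambda\,d_\lambda}{(m+\lambda)^2}.$$

*If $J$ is finite, then $d_\lambda\le\operatorname{tr}[J(J+\lambda I)^{-1}]$.*

For logistic regression, $J\preceq X^\top X/4$. For Poisson regression, $J=\sum_je^{\|x_j\|^2/(2\lambda)}x_jx_j^\top$. In both cases $d_\lambda\le n\wedge p$.

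#### 5.2.1 Discrete time

**Corollary 1** (Bound on expected $W_2^2$, discrete time)**.** *In the setting of Theorem 3, suppose that each $\nabla F_y$ is $L$-Lipschitz. Let $\tau\le1/L$ be such that $k^*=1/(2\lambda\tau)$ is an integer. Then the iteration (2) satisfies*

$$\mathbb E_y\big[W_2^2\big(\mathrm{Law}(\beta^{(k^*)}\mid y),\pi_y\big)\big]\le5d_\lambda/\lambda.$$

Thus $\lceil L/(2\lambda)\rceil$ gradient evaluations suffice for this bound, in any dimension.

#### 5.2.2 Kullback-Leibler divergence

**Corollary 2** (Bound on expected KL divergence)**.** *In the setting of Theorem 3,*

$$\mathbb E_y\big[D_{\rm kl}\big(\mathrm{Law}(\beta_{t^*}\mid y)\,\|\,\pi_y\big)\big]\le\frac{22\,\lambda}{m+\lambda}\sqrt{p\,d_\lambda}.$$

Corollary 2 of Sahoo et al., which starts from the prior and stops at $1/\lambda$, diverges as $L\to\infty$ or $m\to0$. They also point out that it does not vanish as $\lambda\to\infty$. The bound above does not involve $L$, is finite at $m=0$, and vanishes as $\lambda\to\infty$ whenever $J$ stays bounded.

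### 5.3 Tightness of bounds

In linear regression with $S=mI$, we have $d_\lambda=pm/(m+\lambda)$. Theorem 1 then shows that Theorem 3 is attained up to a universal constant, for all $p$, $m$ and $\lambda$. The next result concerns non-Gaussian likelihoods.

**Proposition 1** (Limits to improvement)**.** *The following lower bounds hold for all $t\in[1/(2\lambda),1/\lambda]$.*

*(a) For every $\delta\in(0,1)$ and $K>0$, some model satisfying Assumption A1 has*
$$\mathrm{Err}(t)\ge K\sum_{i=1}^p\frac1{s_i+\lambda}.$$

*(b) There is a universal $c>0$ with the following property. For every integer $s\ge16$, there are models with arbitrarily large $p$ that satisfy Assumption A2 and*
$$\nabla^2F_y\succeq\lambda\operatorname{diag}(1,s,\dots,s),\qquad\mathrm{Err}(t)\ge cp/\lambda.$$

Both $\mathcal G_t(S)$ and $\mathcal R_1(S)$ are $O(\sum_i1/(s_i+\lambda))$ at these times. By (a), Theorem 2 therefore cannot hold with $\alpha=1$ and a finite constant, for any $\delta>0$. It does allow $\alpha\to1$ as $\delta\to0$.

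In (b), the Gaussian formula applied to the curvature lower bound would predict an error of order $(1+p/s^2)/\lambda$. The actual error is as large as Theorem 3 permits. So a lower curvature bound alone cannot replace Assumption A1.

When $m=0$, Theorem 3 does not say that early stopping beats the prior: by Lemma 3 below, the prior has error at most $2d_\lambda/\lambda$. Guarantees of smaller order come from Theorem 2, or from $m\gg\lambda$.

## 6 Conclusion

Stopping at $1/(2\lambda)$ gives dimension-free error bounds for log-concave likelihoods. Under comparable curvature, the error is governed by the eigenvalues near $\lambda$, as it is in the Gaussian model.

Several questions remain. For fixed $\kappa$, the supremum of the valid exponents in Theorem 2 lies between $4\sqrt\kappa/(1+\sqrt\kappa)^2$ and $1$, and we have not determined it. We do not treat non-log-concave likelihoods. We also make no claim that early stopping outperforms Langevin dynamics on the posterior itself.

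## 7 Appendix

The rescaling $\beta\mapsto\sqrt\lambda\beta$, $t\mapsto\lambda t$ divides $S,J,m,L$ by $\lambda$. It multiplies $\mathrm{Err}$ and $\tau$ by $\lambda$, and preserves $d_\lambda$ and the KL divergence. **We therefore take $\lambda=1$ throughout.**

For $s\ge0$, define

$$a_t=\sqrt{\frac{(1+s)(1-e^{-2st})}s},\qquad c_t=\frac{(1+s)(1-e^{-st})}s,\qquad h(s,t)=\frac{(a_t-1)^2+s(c_t-1)^2}{1+s}.$$

Then $\mathcal G_t(S)=\sum_ih(s_i,t)$, and

$$s(a_t^2-1)=1-(1+s)e^{-2st},\qquad s(c_t-1)=1-(1+s)e^{-st}.\tag{6}$$

### 7.1 Proofs for Section 4

#### 7.1.1 Proof of Theorem 1

Put $u=1-(1+s)e^{-s/2}$ and $v=1-(1+s)e^{-s}$. Since $v'=se^{-s}$, we have $0\le v\le(s^2/2)\wedge(s/e)\wedge1$. By (6), $0\le a_{1/2}-1\le v/(2s)$. Hence

$$I(s):=s(1+s)h(s,1/2)=s(a_{1/2}-1)^2+u^2\le u^2+\frac{v^2}{4s}.$$

Also $u'=(s-1)e^{-s/2}/2\in[-1/2,e^{-3/2}]$. It follows that $|u|\le s/2$ and $-0.214<u(1)\le u\le1$. As $u(5/2)<0$, we have $u\le0$ on $[0,5/2]$.

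*First branch.* We have $I(s)\le s^2/4+s^2/(8e)\le0.3s^2$.

*Second branch.* There are three cases.

- If $u\le0$, then $I(s)/s\le0.107+1/(4e^2)<0.15$.
- If $u>0$ and $s\le7$, then $s>5/2$ and $I(s)/s\le e^{-3}(s-5/2)^2/s+1/(4s^2)$. This function is convex, and is below $0.15$ at both $5/2$ and $7$.
- If $s\ge7$, then $I(s)/s\le1/7+1/196<0.15$.

*Third branch.* For $s\le6$, the second branch gives $I\le0.9$. On $[6,14]$, we have $I\le u(14)^2+1/24<1.015$. For $s\ge14$, we have $I\le1+1/56<1.02$.

Finally, $I$ is continuous and positive on $(0,\infty)$, with $I(s)\sim s^2/4$ at zero and $I(s)\to1$ at infinity. So $h(s,1/2)\asymp s/(1+s)^3$. Likewise, $h(s,1)$ is continuous and positive on $[0,\infty)$, and $s^2h(s,1)\to1$. So $h(s,1)\asymp(1+s)^{-2}$. ∎

### 7.2 Proofs for Section 5

For fixed $y$, write $F=F_y$ and $U=F+\|\cdot\|^2/2$. Let $b$ be the mean of $\pi_y$, and set

$$V=\operatorname{tr}\mathrm{Cov}(\pi_y),\qquad D=p-V.$$

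Averaging $\pi_y$ over $y$ gives the prior. Therefore, with $d=d_1$,

$$\mathbb E_y\|b\|^2=\mathbb E_yD=d.\tag{7}$$

For $\theta\sim\pi_y$, integration by parts gives

$$\mathbb E[\nabla U(\theta)\mid y]=0,\qquad\mathbb E[\theta\,\nabla U(\theta)^\top\mid y]=I.\tag{8}$$

Convexity of $F$ ensures that (3) has a unique global strong solution, whose running maximum is square integrable given $y$. It also ensures that the distance between two solutions driven by the same noise is nonincreasing.

We use the inequality of Brascamp and Lieb (1976) in the following form. If $M\succ0$ and $U(x)-x^\top Mx/2$ is convex, then every Lipschitz function $\varphi$ satisfies

$$\mathrm{Var}_{\pi_y}(\varphi)\le\mathbb E_{\pi_y}[\nabla\varphi^\top M^{-1}\nabla\varphi].\tag{9}$$

#### 7.2.1 Proof of Theorem 2

Call the stopping time $T\in[1/2,1]$, and choose coordinates in which $S$ is diagonal. We couple (3) with a process that has law $\pi_y$ at all times.

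*Step 1: the nonlinear part of the drift.* Define $g(x)=\nabla U(x)-(I+S)(x-b)$, so that

$$\nabla F(x)=Sx-(I+S)b+g(x).\tag{10}$$

By Assumption A1, $\nabla g=\nabla^2F-S$ has the form $S^{1/2}E(x)S^{1/2}$ almost everywhere, with $\|E(x)\|_{\rm op}\le\delta$. Integrating along segments gives

$$g(x)-g(x')=S^{1/2}f(x,x'),\qquad\|f(x,x')\|\le\delta\|S^{1/2}(x-x')\|,\tag{11}$$

where we take $f$ in the range of $S$, so that it is continuous.

By (8), $g$ has mean zero under $\pi_y$. Applying (9) with $M=I+(1-\delta)S$ gives

$$\mathbb E_{\pi_y}[g_i^2]\le\frac{\delta^2s_i}{1-\delta},\qquad\mathrm{Var}(\theta_i\mid y)\le\frac1{(1-\delta)(1+s_i)}.\tag{12}$$

Next, $\mathbb E_{\pi_y}[(\partial_iU)^2]=\mathbb E_{\pi_y}[\partial_{ii}U]\le1+(1+\delta)s_i$. With (8) and Cauchy-Schwarz, this yields $\mathrm{Var}(\theta_i\mid y)\ge1/(1+(1+\delta)s_i)$. Hence

$$\mathbb E_y[b_i^2]=1-\mathbb E_y\mathrm{Var}(\theta_i\mid y)\le\frac{s_i}{(1-\delta)(1+s_i)}.\tag{13}$$

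*Step 2: the coupling.* Fix $\epsilon>0$. Let $A_t$ and $C_t$ be diagonal matrices with entries $a_t^\epsilon=(a_t^2+\epsilon^2e^{-2st})^{1/2}$ and $c_t$, evaluated at $s=s_i$. Then $A_0=\epsilon I$, $C_0=0$, and

$$\dot A_t=(I+S)A_t^{-1}-SA_t,\qquad\dot C_t=I+S-SC_t.$$

Given $y$, draw $\theta_0\sim\pi_y$ independently of $W$, and solve

$$d\theta_t=-A_t^{-2}\nabla U(\theta_t)\,dt+\sqrt2A_t^{-1}dW_t.$$

The coefficients are Lipschitz in space, uniformly on $[0,T]$, and $\pi_y$ solves the associated Fokker-Planck equation. By uniqueness, $\theta_t\sim\pi_y$ for all $t$.

Set $Y_t=A_t(\theta_t-b)+C_tb$. The equations for $A_t$ and $C_t$ give

$$dY_t=\big[-SY_t+(I+S)b-A_t^{-1}g(\theta_t)\big]dt+\sqrt2\,dW_t.$$

Let $\tilde\beta_t$ solve the equation in (3), started from $Y_0$. Then $\|\tilde\beta_t-\beta_t\|\le\epsilon\|\theta_0-b\|$. Subtracting the equation for $Y$ and using (10), we obtain

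$$\tilde\beta_t-\theta_t=(Y_t-\theta_t)+\eta_t+\xi_t,\tag{14}$$

where, with $f_r=f(\theta_r,\tilde\beta_r)$,

$$\eta_t=\int_0^te^{-(t-r)S}(A_r^{-1}-I)g(\theta_r)\,dr,\qquad\xi_t=\int_0^te^{-(t-r)S}S^{1/2}f_r\,dr.$$

*Step 3: the first two terms.* From now on, expectations include $y$. Define

$$H(s,t)=\sqrt s\int_0^te^{-s(t-r)}|a_r^{-1}-1|\,dr.$$

Let $h^\epsilon$ and $H^\epsilon$ denote $h$ and $H$ with $a^\epsilon$ in place of $a$. We have $Y_t-\theta_t=(A_t-I)(\theta_t-b)+(C_t-I)b$, and the first summand is centered given $y$. So (12), (13) and Minkowski's inequality give

$$\mathbb E[(Y_t-\theta_t)_i^2]\le\frac{h^\epsilon(s_i,t)}{1-\delta},\qquad\mathbb E[\eta_{t,i}^2]\le\frac{\delta^2H^\epsilon(s_i,t)^2}{1-\delta}.\tag{15}$$

As $\epsilon\to0$, we have $h^\epsilon\to h$ and $H^\epsilon\to H$ uniformly in $t\le T$. Indeed, $0\le a_r^\epsilon-a_r\le\epsilon$, and $1/a_r$ is integrable at zero.

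For a process $z$, write $\|z\|_\alpha^2=\mathbb E\int_0^T(t/T)^\alpha\|z_t\|^2dt$. Put $Z=Y-\theta+\eta$ and $\rho^2=\mathcal R_\alpha(S)/(1-\delta)$. By (15) and helper Lemma 2,

$$(\mathbb E\|\eta_T\|^2)^{1/2}\le3\delta\rho+o(1),\qquad\|S^{1/2}Z\|_\alpha\le(\sqrt3+\sqrt{11}\,\delta)\rho+o(1).\tag{16}$$

*Step 4: the third term.* Helper Lemma 1 gives $\|S^{1/2}\xi\|_\alpha\le\|f\|_\alpha/\delta_\alpha$. By (11) and (14),

$$\|f\|_\alpha\le\delta\|S^{1/2}Z\|_\alpha+\frac\delta{\delta_\alpha}\|f\|_\alpha.$$

All these norms are finite, so $\|f\|_\alpha\le\frac{\delta\delta_\alpha}{\delta_\alpha-\delta}\|S^{1/2}Z\|_\alpha$. With $\omega=\alpha/(2-\alpha)$, we have $\delta_\alpha^2/(1-\omega)=1+\omega\le2$. A second use of Lemma 1 therefore gives

$$(\mathbb E\|\xi_T\|^2)^{1/2}\le\frac{\|f\|_\alpha}{\sqrt{1-\omega}}\le\frac{\sqrt2\,\delta}{\delta_\alpha-\delta}\|S^{1/2}Z\|_\alpha.\tag{17}$$

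Given $y$, the pair $(\beta_T,\theta_T)$ couples the two laws of interest. Combining (14)–(17) and letting $\epsilon\to0$, we find

$$\sqrt{\mathrm{Err}(T)}\le\sqrt{\frac{\mathcal G_T(S)}{1-\delta}}+\frac{\delta\rho}{\delta_\alpha-\delta}\Big[3(\delta_\alpha-\delta)+\sqrt6+\sqrt{22}\,\delta\Big].$$

Since $\delta<\delta_\alpha\le1$, the bracket is at most $\sqrt6+\sqrt{22}<8$. ∎

#### 7.2.2 Statement and proof of helper Lemma 1

**Lemma 1.** *Let $\alpha\in[0,1)$ and $\omega=\alpha/(2-\alpha)$, so that $\delta_\alpha^2=1-\omega^2$. If $f$ is continuous, $\dot\xi=-S\xi+S^{1/2}f$ and $\xi_0=0$, then*

$$(1-\omega)T^\alpha\|\xi_T\|^2+\delta_\alpha^2\int_0^Tt^\alpha\|S^{1/2}\xi_t\|^2dt\le\int_0^Tt^\alpha\|f_t\|^2dt.$$

*Proof.* It suffices to treat one coordinate, with eigenvalue $s$. If $s=0$, then $\xi=0$. Otherwise, let

$$\chi(t)=(1-\omega)t^\alpha+\frac{1-\alpha}s\,t^{\alpha-1}.$$

By Young's inequality,

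$$(\chi\xi^2)'=(\chi'-2s\chi)\xi^2+2\sqrt s\,\chi\xi f\le\big(\chi'-2s\chi+st^{-\alpha}\chi^2\big)\xi^2+t^\alpha f^2.$$

Expand the last bracket in powers of $t$. The terms in $t^{\alpha-2}$ cancel. The coefficient of $t^{\alpha-1}$ is $\alpha-\omega(2-\alpha)=0$. The coefficient of $t^\alpha$ is $-s(1-\omega^2)$. Hence

$$(\chi\xi^2)'+\delta_\alpha^2t^\alpha s\xi^2\le t^\alpha f^2.$$

Since $\xi_t=O(t)$, the product $\chi\xi^2$ vanishes at zero. Integrate, and use $\chi(T)\ge(1-\omega)T^\alpha$. ∎

#### 7.2.3 Statement and proof of helper Lemma 2

**Lemma 2.** *Let $T\in[1/2,1]$, $\alpha\in[0,1]$ and $\psi=s\wedge s^{-\alpha}$. Then*

$$s\int_0^T(t/T)^\alpha h(s,t)\,dt\le3\psi,\qquad s\int_0^TH(s,t)^2dt\le11\psi,\qquad H(s,T)^2\le9\psi.$$

*Proof.* Suppose first that $s\le1$. For $t\le1$ we have $a_t,c_t\in[0,2]$, so $h\le1$ and $|a_t^{-1}-1|\le a_t^{-1}$. The function $t\mapsto a_t^2$ is concave and increasing, with $a_0=0$ and $a_{1/2}\ge1$. Thus $a_t^2\ge(2t)\wedge1$, which gives $H\le1.5\sqrt s$. All three claims follow.

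Now let $s\ge1$. By (6),

$$|a_t-1|\le|a_t^2-1|\le\max\{1/s,2e^{-2st}\},\qquad|c_t-1|\le\max\{1/s,2e^{-st}\}.$$

So $h\le s^{-2}+4e^{-2st}$. Since $t/T\le1\wedge2t$, the first quantity is at most $1/s+2\Gamma(1+\alpha)s^{-\alpha}\le3\psi$.

Next, $a_r^2\ge1-e^{-2sr}$. Substituting $x=sr$ gives

$$\sqrt s\,H(s,t)\le e^{-st}\int_0^{st}\frac{e^x/s+2e^{-x}}{\sqrt{1-e^{-2x}}}\,dx\le\frac1s+3.2\,e^{-st}.$$

Here we used the antiderivatives $\sqrt{e^{2x}-1}$ and $\arccos(e^{-x})$. The second quantity is thus at most $(1+3.2/\sqrt2)^2/s\le11\psi$. The third is at most $(1+3.2e^{-1/2})^2/s\le9\psi$. ∎

#### 7.2.4 Proof of Theorem 3

*The first bound.* Condition on $y$, and let $G(x)=F(x)+b^\top x$. Take the martingales $Y$ and $R$ from helper Lemma 3. Then $\beta_0-Y_0=-b$ and

$$d(\beta_t-Y_t)=\big(b-\nabla G(\beta_t)\big)dt+dR_t.$$

By convexity, $-\nabla G(\beta_t)^\top(\beta_t-Y_t)\le G(Y_t)-\inf G$. Apply Itô's formula to $\|\beta_t-Y_t\|^2$. The stochastic integral has mean zero, because $R$ and the running maximum of $\|\beta-Y\|$ are square integrable. With $r(t)^2=\mathbb E\|\beta_t-Y_t\|^2$, Lemma 3 gives

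$$r(t)^2\le\|b\|^2+D+2tD+2\|b\|\int_0^tr(t')\,dt'.$$

For $t\le1/2$, bound $2tD$ by $D$ and compare with the solution of the corresponding integral equation. This gives $r(t)\le\sqrt{\|b\|^2+2D}+t\|b\|$. Since $Y_{1/2}\sim\pi_y$,

$$W_2\big(\mathrm{Law}(\beta_{1/2}\mid y),\pi_y\big)\le\sqrt{\|b\|^2+2D}+\|b\|/2.\tag{18}$$

By (7) and Minkowski's inequality, $\mathrm{Err}(1/2)\le(\sqrt3+1/2)^2d\le5d$.

*The second bound.* For $m\le1$ it follows from the first, so let $m\ge1$. By (9), $V\le p/2$, and hence $p\le2d$. Let $\theta_t$ be the stationary solution of $d\theta_t=-\nabla U(\theta_t)dt+\sqrt2\,dW_t$. Strong convexity gives

$$\frac d{dt}\|\beta_t-\theta_t\|\le-m\|\beta_t-\theta_t\|+\|\theta_t\|$$

for almost every $t$. Unconditionally, $\mathbb E\|\theta_t\|^2=p$. Therefore

$$\sqrt{\mathrm{Err}(1/2)}\le\Big(e^{-m/2}+\frac{1-e^{-m/2}}m\Big)\sqrt p\le\frac{3\sqrt p}{1+m},$$

where we used $1+1/m+(m-1/m)e^{-m/2}\le2+2/e$. So $\mathrm{Err}(1/2)\le18d/(1+m)^2$.

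*The bound on $d$.* This is the van Trees inequality (see Gill and Levit, 1995). Under the joint law of $(\theta,y)$, identity (8) and $\mathbb E[\theta\theta^\top]=I$ imply $\mathbb E[\theta\nabla F(\theta)^\top]=0$. The second moment matrix of $(\theta-b,\nabla U(\theta))$ thus has diagonal blocks $\mathbb E_y\mathrm{Cov}(\pi_y)$ and $J+I$, and off-diagonal blocks $I$. Its Schur complement gives $\mathbb E_y\mathrm{Cov}(\pi_y)\succeq(J+I)^{-1}$. Take traces. ∎

#### 7.2.5 Statement and proof of helper Lemma 3

**Lemma 3.** *Fix $y$, and let $G(x)=F(x)+b^\top x$. On $[0,1/2]$ there is a continuous square-integrable martingale $Y$, in the filtration of $W$, with $Y_0=b$ and $Y_{1/2}\sim\pi_y$. With $R_t=\sqrt2W_t-(Y_t-b)$, it satisfies*

$$\mathbb E\|R_t\|^2\le D,\qquad\mathbb E\,G(Y_t)-\inf G\le D.$$

*Proof.* Caffarelli's theorem states that a probability measure with a log-concave density relative to the standard normal law is the image of that law under a 1-Lipschitz map $\mathsf T$, which is the gradient of a convex function. Apply it to $\pi_y$. Put $Z=\sqrt2W_{1/2}$, $\theta=\mathsf T(Z)$ and $Y_t=\mathbb E[\theta\mid W_r,\,r\le t]$.

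A 1-Lipschitz gradient of a convex function satisfies

$$(\mathsf T(z)-\mathsf T(z'))^\top(z-z')\ge\|\mathsf T(z)-\mathsf T(z')\|^2.$$

Averaging over two independent copies of $Z$ gives $\mathbb E[(\theta-b)^\top Z]\ge V$. Since $R$ is a martingale,

$$\mathbb E\|R_t\|^2\le\mathbb E\|Z-(\theta-b)\|^2\le p+V-2V=D.$$

Next, $\nabla G(\theta)=\nabla U(\theta)-(\theta-b)$. By (8), $\mathbb E\nabla G(\theta)=0$ and $\mathbb E[\theta^\top\nabla G(\theta)]=D$. Taking expectations in $G(x)\ge G(\theta)+\nabla G(\theta)^\top(x-\theta)$ gives $\inf G\ge\mathbb EG(\theta)-D$. Finally, $\mathbb EG(Y_t)\le\mathbb EG(\theta)$ by Jensen's inequality. ∎

#### 7.2.6 Proof of Corollary 1

Condition on $y$, and generate the noise in (2) from the increments of $W$. Smoothness gives $\|\nabla G\|^2\le2L(G-\inf G)$. With convexity and $\tau\le1/L$, this yields

$$\|x-\tau\nabla G(x)-z\|^2\le\|x-z\|^2+2\tau\big(G(z)-\inf G\big).$$

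Now write

$$\beta^{(k+1)}-Y_{(k+1)\tau}=\big[\beta^{(k)}-\tau\nabla G(\beta^{(k)})-Y_{k\tau}\big]+\big[R_{(k+1)\tau}-R_{k\tau}\big]+\tau b.$$

The two brackets are orthogonal in $L^2$. With $r_k^2=\mathbb E\|\beta^{(k)}-Y_{k\tau}\|^2$, Lemma 3 therefore gives

$$r_{k+1}\le\Big(r_k^2+2\tau D+\mathbb E\|R_{(k+1)\tau}\|^2-\mathbb E\|R_{k\tau}\|^2\Big)^{1/2}+\tau\|b\|.$$

For $u,v,w\ge0$ we have $\sqrt{(u+v)^2+w}\le\sqrt{u^2+w}+v$. Induction then shows that

$$r_k\le\big(\|b\|^2+2k\tau D+\mathbb E\|R_{k\tau}\|^2\big)^{1/2}+k\tau\|b\|.$$

At $k=k^*$, this is at most the right side of (18). Average over $y$ as before. ∎

#### 7.2.7 Proof of Corollary 2

Fix $y$, and let $\mu_t=\mathrm{Law}(\beta_t\mid y)$ and $\mathcal F(\mu)=\int F\,d\mu+\int\mu\log\mu$. We use the following facts from Ambrosio et al. (2008, Sections 2.4 and 11.2). The curve $\mu_t$ is $W_2$-continuous on $[0,\infty)$. Both it and $\mathcal F(\mu_t)$ are locally absolutely continuous on $(0,\infty)$. For each $\nu$ with finite second moment and finite $\mathcal F(\nu)$, and almost every $t$,

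$$\frac d{dt}\mathcal F(\mu_t)=-|\dot\mu_t|^2,\qquad\frac12\frac d{dt}W_2^2(\mu_t,\nu)+\frac m2W_2^2(\mu_t,\nu)\le\mathcal F(\nu)-\mathcal F(\mu_t),\tag{19}$$

where $|\dot\mu_t|$ is the speed of the curve in $W_2$.

Let $\Delta(t)=\mathcal F(\mu_t)-\mathcal F(\pi_y)$, $w=W_2(\mu_{1/2},\pi_y)$ and $M=V+\|b\|^2$. Then $\mathbb E_yM=p$, and

$$D_{\rm kl}(\mu_{1/2}\|\pi_y)=\Delta(1/2)+\tfrac12\Big(\int\|x\|^2d\mu_{1/2}-M\Big)\le\Delta(1/2)+\sqrt M\,w+\tfrac12w^2.\tag{20}$$

*The case $m\ge1$.* Take $\nu=\pi_y$ in (19), multiply by $e^{mt}$, and integrate. Since $\Delta$ is nonincreasing,

$$\Delta(1/2)\le\frac{mM}{2(e^{m/2}-1)}\le\frac{4M}{1+m}.$$

By Theorem 3 and $d\le p\le2d$, the mean of (20) is at most $(4\sqrt2+\sqrt{20}+5)\sqrt{pd}/(1+m)$. This proves the claim.

*The case $m\le1$.* For $a\in(0,1]$, let $\nu_a$ be the law of $b+a(\theta-b)$, where $\theta\sim\pi_y$. Convexity of $F$ and the scaling of entropy give $\mathcal F(\nu_a)\le\mathcal F(\pi_y)-p\log a$. Also,

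$$W_2^2(\mu_t,\nu_a)=N(t)+a^2V-2aQ(t).$$

Here $N(t)=\int\|x-b\|^2d\mu_t$, and $Q(t)$ is the maximum of $\mathbb E[(\beta_t-b)^\top(\theta-b)]$ over couplings. Gluing couplings and applying Cauchy-Schwarz gives $|Q'|\le\sqrt V|\dot\mu_t|$.

By (19), $\Delta\le-p\log a-N'/2+aQ'$. Outside one null set of times, this holds for all rational $a\in(0,1]$, and hence for all $a\in(0,1]$. Choose $a=\sqrt{2t}$. Then

$$(t\Delta)'\le-\frac p2\log(2t)-\frac{N'}2+\sqrt{2tV}\,|\dot\mu_t|-t|\dot\mu_t|^2\le-\frac p2\log(2t)-\frac{N'}2+\frac V2.$$

Taking $\nu=\pi_y$ in (19) shows that $2t\Delta(t)\le M-W_2^2(\mu_t,\pi_y)$, which tends to zero with $t$. We may therefore integrate over $(0,1/2]$. Using $N(0)=\|b\|^2$ and $N(1/2)\ge V-2\sqrt Vw$, we get

$$\Delta(1/2)\le\frac{p+V}2+\|b\|^2-N(1/2)\le\frac D2+\|b\|^2+2\sqrt M\,w.$$

By (7) and Theorem 3, the mean of (20) is at most $4d+3\sqrt{5pd}\le11\sqrt{pd}\le22\sqrt{pd}/(1+m)$. ∎

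#### 7.2.8 Proof of Proposition 1

We construct location models in which well-determined directions, while relaxing, push one weakly determined coordinate off target.

*The model.* Fix $\kappa>1$, put $\delta=(\kappa-1)/(\kappa+1)$, and fix integers $\sigma_1,\dots,\sigma_N\ge16$. Let $q$ be an integer tending to infinity, and put $p_j=q\sigma_j$. Write vectors as $u=(u_0,u_1,\dots,u_N)$, with $u_0\in\mathbb R$ and $u_j\in\mathbb R^{p_j}$. Let $S_0=\operatorname{diag}(1,\sigma_1I,\dots,\sigma_NI)$ and $w=S_0^{1/2}u$. Define

$$\mathcal K=\big\{w:\|w_j\|\le\sqrt\kappa\,w_0+\tfrac12\sigma_j\sqrt q\ \text{ for all }j\ge1\big\},\qquad\Psi(u)=\tfrac12\|w\|^2+\tfrac{\kappa-1}2\operatorname{dist}(w,\mathcal K)^2.$$

Let $y=\beta(\lambda)-\zeta$, where $\zeta$ is independent of $\beta(\lambda)$ and has density proportional to $e^{-\Psi}$. Then $F_y(x)=\Psi(x-y)$ up to a constant. Since $\mathcal K$ is convex, $\nabla F_y$ is Lipschitz and $S_0\preceq\nabla^2F_y\preceq\kappa S_0$. So Assumption A1 holds with $S=(\kappa+1)S_0/2$.

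*The forces.* Let $\Pi$ be the projection onto $\mathcal K$, and write $(\kappa-1)(w-\Pi w)=(-\phi,\phi_1,\dots,\phi_N)$. For every $j\ge1$,

$$\|\phi_j\|\le\frac\phi{\sqrt\kappa},\qquad\|\phi_j\|\le\kappa\|w_j\|,\qquad\phi\ge\delta\sqrt\kappa\Big(\|w_j\|-\sqrt\kappa\,w_0-\tfrac12\sigma_j\sqrt q\Big).\tag{21}$$

To see the first inequality, take a vector with $1$ in coordinate $0$, any vector of norm $\sqrt\kappa$ in block $j$, and zeros elsewhere. Adding it to $\Pi w$ keeps us in $\mathcal K$, so its inner product with $w-\Pi w$ is nonpositive. The second inequality holds because $(\Pi w)_j$ is the projection of $w_j$ onto a centered ball. The third follows from the first and the $j$th constraint on $\Pi w$.

*A typical event.* Put $u(t)=\beta_t-y$. Let $\bar u$ solve $d\bar u=-S_0\bar u\,dt+\sqrt2\,dW_t$ with $\bar u(0)=u(0)$. Write $\Phi(t)=\int_0^t\phi\,dr$, with $\phi\ge0$ evaluated along $u$. For $t\le1$, variation of constants gives

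$$e^{-1}\Phi(t)\le u_0(t)-\bar u_0(t)\le\Phi(t),\qquad\|u_j(t)-\bar u_j(t)\|\le\sqrt{\sigma_j}\int_0^t\|\phi_j\|\,dr.\tag{22}$$

Because $\sigma_j\ge16$, the standard normal measure of $\mathcal K$ tends to one as $q\to\infty$. The density of $\zeta$ is therefore at most $1+o(1)$ times that of $\mathrm{Normal}(0,S_0^{-1})$. If $\zeta$ had exactly this normal law, the coordinates of $\bar u_j$ would be i.i.d. centered continuous Gaussian processes with variance $e^{-2\sigma_jt}+1/\sigma_j$. By the uniform law of large numbers, with probability tending to one,

$$\sup_{t\le1}|\bar u_0(t)|\le q^{1/4},\qquad0.9\le\frac{\|\bar u_j(t)\|}{\sqrt{p_j}}\le1.1\quad\text{for all }j\ge1\text{ and }t\le\frac1{10\sigma_j}.$$

We bound $\Phi(1/2)$ from below on this event. That suffices for the following reason. If $\theta\sim\pi_y$, then $\theta-y$ has the same unconditional law as $\zeta$. For large $q$ and $t\in[1/2,1]$, we thus have

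$$\sqrt{\mathrm{Err}(t)}\ge\big(\mathbb E\,u_0(t)^2\big)^{1/2}-\sqrt2,\qquad u_0(t)\ge e^{-1}\Phi(1/2)-q^{1/4}\ \text{ on the event.}\tag{23}$$

*Part (a).* Take $\sigma_j=2^jM$, for an integer $M\ge10\sqrt\kappa(N+1)$, and let $t_j=1/(10\kappa\sigma_j)$. By (21) and (22), on $[0,t_j]$ we have $\|u_j-\bar u_j\|\le\frac1{10}\sup_{[0,t_j]}\|u_j\|$. This supremum is therefore at most $\frac{11}9\sqrt{p_j}$, and so $\|u_j\|\ge0.75\sqrt{p_j}$ on $[0,t_j]$. That is, $\|w_j\|\ge0.75\,\sigma_j\sqrt q$ there.

Suppose that $\Phi(1/2)\le N\sqrt q$. Then $\sqrt\kappa\,w_0\le\sigma_j\sqrt q/20$ on $[0,t_j]$, and (21) gives $\phi\ge0.2\,\delta\sqrt\kappa\,\sigma_j\sqrt q$ there. Summing over the disjoint intervals $(t_j/2,t_j]$ gives

$$\Phi(1/2)\ge\frac{\delta N\sqrt q}{100\sqrt\kappa}.$$

This also holds trivially if $\Phi(1/2)>N\sqrt q$. By (23), $\mathrm{Err}(t)\ge c'\delta^2N^2q/\kappa$ for large $q$, with $c'>0$ universal. On the other hand, $\sum_i1/(1+s_i)\le1+Nq$. Choose $N$ large, and then $q$ large.

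*Part (b).* Take $N=1$ and $\sigma_1=\kappa=s$, so that $\delta\ge15/17$. By (21) and (22), $\|u_1-\bar u_1\|\le\Phi$. Hence, for $t\le1/(10s)$,

$$\phi\ge\delta s\big(0.4\sqrt{p_1}-2\Phi(t)-q^{1/4}\big).$$

Suppose that $\Phi(1/2)\le0.02\sqrt{p_1}$. For large $q$, we then have $\phi\ge0.3\,\delta s\sqrt{p_1}$ on this interval. Integrating gives $\Phi(1/2)\ge0.03\,\delta\sqrt{p_1}>0.02\sqrt{p_1}$, a contradiction. So $\Phi(1/2)>0.02\sqrt{p-1}$, and (23) finishes the proof. ∎

## References

A. Ali, J. Z. Kolter, and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. *AISTATS*, 2019.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

P. Auscher and A. Axelsson. Remarks on maximal regularity. In *Parabolic Problems*, Birkhäuser, 2011. arXiv:0912.4482.

R. F. Bass. Skorokhod imbedding via stochastic integrals. *Séminaire de Probabilités XVII*, 1983.

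H. J. Brascamp and E. H. Lieb. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems. *Journal of Functional Analysis*, 22:366–389, 1976.

L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214:547–563, 2000.

Y. Chen, F. Pedrotti, and P. A. Whalley. Dimension-free regimes for unadjusted Langevin in ridge-separable models: A subspace robust Wasserstein analysis. arXiv:2610.31431, 2026.

R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 48, 2020.

Y. Freund, Y.-A. Ma, and T. Zhang. When is the convergence time of Langevin algorithms dimension independent? A composite optimization viewpoint. *Journal of Machine Learning Research*, 23, 2022.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, 1:59–79, 1995.

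R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker-Planck equation. *SIAM Journal on Mathematical Analysis*, 29:1–17, 1998.

N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Annali della Scuola Normale Superiore di Pisa*, 17:189–206, 1963.

S. Paik, K. Zhou, M. Telgarsky, and R. J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999, 2025.

J. Prüss and G. Simonett. Maximal regularity for evolution equations in weighted $L_p$-spaces. *Archiv der Mathematik*, 82:415–431, 2004.

D. Sahoo, A. Ali, and E. Dobriban. Computationally efficient posterior inference with Langevin Monte Carlo and early stopping. Manuscript.

A. Suggala, A. Prasad, and P. Ravikumar. Connecting optimization and regularization paths. *NeurIPS*, 2018.

J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. *ICML*, 2025.
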